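# Classifier-Free Guidance: A Sharp $d^{1/4}$ Separation Threshold for Sub-Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) changes the law that a diffusion model samples. Pavasovic, Verbeek, Biroli and Mézard found that this distortion vanishes in high dimension $d$ for Gaussian classes at distance of order $\sqrt d$, also under non-linear guidance. We determine how far both assumptions on the data can be relaxed. We study the stochastic sampler with exact scores, two equally likely classes, and guidance that stops at a fixed positive noise level.

For sub-Gaussian classes whose means are at least $R\ge1$ apart, the worst-case total variation distortion is of order
$$\min\{1,\;1/R+d/R^4\}.$$
This holds for standard CFG and for every power-law CFG with fixed parameters. Vanishing distortion is therefore guaranteed exactly when $R\gg d^{1/4}$, and the Gaussian rate $1/R$ persists down to $R\asymp d^{1/3}$. Three Gaussians attain the lower bound. For standard CFG we also find the threshold under heavier tails. It rises to $\sqrt{d/\log d}$ when only a fixed moment of order at least two is bounded.

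## 1 Introduction

Diffusion models generate data by reversing a noising process, with a drift given by the score of the noised data. The conditional score produces exact samples of a chosen class. In practice one adds a multiple of the difference between the conditional and unconditional scores. This is classifier-free guidance (Ho and Salimans, 2022), and in general it biases the output.

Pavasovic et al. (2025) identified a "blessing of dimensionality". For Gaussian classes at distance $R\asymp\sqrt d$, guidance acts only while the class is being chosen, and the later dynamics forgets its effect. They extended the argument to non-linear guidance and proposed power-law CFG.

In their two-Gaussian model, guidance moves a single coordinate, so $d$ enters only through $R$. This suggests that $R\to\infty$ should suffice whenever each class has bounded variance in every direction. We show that it does not. At a given separation, the worst-case distortion *grows* with the dimension.

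Throughout, we use the stochastic sampler with exact scores and two equally likely classes, and guidance stops at a fixed time $t_0>0$. We make two contributions.

**(1)** We find the worst-case distortion over all sub-Gaussian classes up to constants, for every $d$ and $R\ge1$. The upper bound proves the blessing, at rate $d^{-1/2}$ when $R\asymp\sqrt d$, for classes that may be multimodal, discrete or supported on manifolds. The lower bound shows that no fixed power-law guidance extends this guarantee to $R=O(d^{1/4})$. When $R\ll d^{1/4}$, standard CFG with $\omega=4$ can reduce a sub-population from half of the target class to about $2.6\%$ of the samples.

**(2)** We identify what moves the threshold. For standard CFG we compute it for sub-exponential, stretched-exponential and polynomial tails. On sub-Gaussian classes, we show that a large weight applied only at very early times, and tuned to $d$ and $R$, avoids the threshold.

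## 2 Related work

**Distortion caused by CFG.** Wu et al. (2024), Chidambaram et al. (2024) and Bradley and Nakkiran (2024) describe the bias of CFG in tractable models. Jin et al. (2025) and Pfrommer et al. (2026) study the loss of diversity for Gaussian-mixture targets. Closest to our question are Pavasovic et al. (2025) and Ventura et al. (2026). The latter use mean-field theory to find persistent distortion when there are exponentially many Gaussian classes at distance of order $\sqrt d$. We keep two classes and vary their shape and separation.

**Guidance for general data.** Li and Jiao (2025) show that guidance decreases the expected reciprocal class probability. Skreta et al. (2025) relate CFG to a Feynman–Kac reweighting. Xu et al. (2026) give the likelihood ratio between guided and unguided paths and derive a total variation bound. Their bound depends on the total information gained about the class, so it does not vanish as the classes separate. Identities (6)–(8) below are versions of these known facts.

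**Speciation and localization.** Biroli et al. (2024) locate the speciation time, at which a trajectory commits to a class, using the top eigenvalue of the data covariance. They also describe the collapse onto individual data points. Achilli et al. (2026) find that concentric Gaussians speciate at time $\frac14\log d$. Our examples place these two phenomena inside the target class. The proofs use the stochastic localization form of diffusion (Eldan, 2013; Montanari, 2023) and the truncated second-moment method (Ingster and Suslina, 2003).

## 3 Background and overview

### 3.1 General setup

The data law on $\mathbb R^d$ is $\frac12P+\frac12Q$. We call $P$ the target class and $Q$ the rival. The forward process is $dx=-x\,dt+\sqrt2\,dB$. Let $S_t^P$ be the score of the noised target, and let $\delta S_t$ be $S_t^P$ minus the score of the noised mixture. Following Pavasovic et al. (2025), we run the backward SDE with the score
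$$S_t^P+\phi_t(|\delta S_t|)\,\delta S_t,\qquad \phi_t\ge0 .$$
The added term is zero where $\delta S_t=0$. The sampler starts from pure noise at $t=\infty$, and guidance is switched off for $t<t_0$, where $t_0>0$ is fixed but arbitrary. We write $P^\phi$ for the output law and call $\mathrm{TV}(P^\phi,P)$ the *distortion*.

We use two conditions on the measurable function $\phi$.

- **(G1)** There are $\omega>0$ and $0<\gamma\le\gamma'$ with $s\phi_t(s)\le\omega(s^\gamma+s^{\gamma'})$ for all $s,t$.
- **(G2)** There is $t_1$ such that $\inf\{\phi_t(s):t\ge t_1,\ s\in J\}>0$ for every compact $J\subset(0,\infty)$.

Condition (G1) is a quantitative form of the requirement $s\phi_t(s)\to0$ as $s\to0$ of Pavasovic et al., together with polynomial growth. Condition (G2) says that guidance is active at high noise. Both hold for power-law CFG, $\phi_t(s)=\omega s^\alpha$ with $\omega>0$ and $\alpha>-1$. Standard CFG is the case $\alpha=0$, and we denote its output by $P^\omega$.

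### 3.2 Two competing speciation times

Classes at distance $R$ can be told apart once the backward process reaches $t\approx\log R$, and guidance then fades. The question is whether the trajectory has made any choice *inside* the target class by that time.

**Result I.** For sub-Gaussian classes and guidance satisfying (G1), the distortion is $O(1/R+d/R^4)$.

**Result II.** If (G2) also holds, this bound is sharp up to saturation at a constant. A sub-Gaussian target can split at time $\frac14\log d$, and guidance then changes the weights of its parts.

**Result III.** Targets with tails heavier than exponential can split earlier. For standard CFG, this raises the required separation up to $\sqrt{d/\log d}$.

## 4 CFG beyond Gaussian classes

### 4.1 Theoretical framework

Set
$$u=(e^{2t}-1)^{-1},\qquad c_u=\sqrt{u(1+u)},\qquad \theta_u=c_u\,x(t),$$
and let $U$ be the value of $u$ at $t_0$. Define
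$$Z_P(\theta,u)=\int e^{\theta\cdot x-u|x|^2/2}P(dx),\qquad a_P=\nabla\log Z_P,$$
and likewise for $Q$. All gradients are in $\theta$. Put
$$\Lambda=Z_Q/Z_P,\qquad p=\frac1{1+\Lambda},\qquad q=1-p,\qquad G=a_P-a_Q=-\nabla\log\Lambda .$$
Thus $a_P$ is the denoiser of the target, and $q$ is the posterior probability of the rival.

Tweedie's formula gives $S_t^P=c_ua_P-(1+u)x$ and $\delta S_t=c_uqG$. Since $|du/dt|=2c_u^2$, the sampler becomes
$$d\theta_u=(a_P+wqG)\,du+dW_u,\qquad\theta_0=0. \tag{1}$$
Here $w=\phi_t(s)$ with $s=c_uq|G|$ for $u\le U$, and $w=0$ afterwards. The output is $\lim_{u\to\infty}\theta_u/u$. Translating both classes does not change the distortion.

Let $\mathbb P^w$ be the path law of (1), and let $\mathbb P$ be the unguided law. Under $\mathbb P$ one can write $\theta_u=uX+B_u$, with $X\sim P$ independent of the Brownian motion $B$ (Montanari, 2023). For $f:\mathbb R^d\to[0,1]$, let $M_u=\mathbb E[f(X)\mid\theta_u]$, viewed as a function of $(\theta_u,u)$. This is a $\mathbb P$-martingale, and $\int f\,dP^\phi=\mathbb E^wM_U$. Itô's formula gives
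$$\int f\,dP^\phi-\int f\,dP=\mathbb E^w\int_0^U wq\,G\cdot\nabla M\,du. \tag{2}$$
Appendix A justifies (1) and (2).

### 4.2 Key findings: sub-Gaussian classes

Call a law with mean $m$ *sub-Gaussian* if $\mathbb E e^{\lambda\cdot(X-m)}\le e^{|\lambda|^2/2}$ for all $\lambda\in\mathbb R^d$. Let $\mathcal D_\phi(d,R)$ be the supremum of the distortion over sub-Gaussian $P,Q$ whose means are at least $R$ apart.

**Theorem 1 (Results I and II).** *Let $d\ge1$ and $R\ge1$. Under (G1),*
$$\mathcal D_\phi(d,R)\le C\min\Big\{1,\frac1R+\frac d{R^4}\Big\}.$$
*Under (G1) and (G2),*
$$\mathcal D_\phi(d,R)\ge c\,\min\Big\{1,\frac1R+\frac d{R^4}\Big\}.$$
*The constants $c,C>0$ depend only on $\phi$ and $t_0$.*

Both terms can be read from (2). Along the line joining the means, $G$ has size $R$ and $\nabla M$ has size at most of order one. In the other directions, both can have size $\sqrt{ud}$. Guidance lasts until $u\approx R^{-2}$, and integrating $R+ud$ up to that time gives the rate. Appendices B and C contain the proof.

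The lower bound uses three Gaussians. In coordinates $(y,z)\in\mathbb R\times\mathbb R^n$, take
$$P=\mathcal N(0,1)\otimes\Big[\tfrac12\mathcal N(0,I_n)+\tfrac12\mathcal N(0,\tfrac12I_n)\Big],\qquad Q=\mathcal N(R,1)\otimes\mathcal N(0,I_n). \tag{3}$$
The rival resembles the wide half of the target, so guidance suppresses that half. Below the threshold, the effect can be computed exactly.

**Proposition 2.** *Take (3) with $n=d-1\to\infty$ and $1\le R=o(d^{1/4})$. The event $A=\{|z|^2>3n/4\}$ has $P(A)\to\frac12$. For standard CFG with fixed $\omega>0$,*
$$P^\omega(A)\longrightarrow\frac{2^{2\omega+1}-1}{3^{2\omega+1}-1}.$$

The limit is $7/26$ for $\omega=1$ and about $0.026$ for $\omega=4$. Yet both classes have covariance at most $I$, and a hyperplane separates them with error at most $e^{-R^2/8}$.

### 4.3 Key findings: heavier tails

We measure how much of the target has been decided at time $u$ by
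$$V_P(u)=\sup_{0\le f\le1}\operatorname{Var}\big(\mathbb E[f(X)\mid uX+B_u]\big),\qquad X\sim P.$$
This quantity involves neither the rival nor the guidance. It controls the worst-case distortion of standard CFG from both sides.

**Theorem 3.** *Fix $\omega>0$.*

*(a) If $P,Q$ have covariance at most $\kappa I$ and means at least $R$ apart, then for every $0<u\le U$,*
$$\mathrm{TV}(P^\omega,P)\le C_\omega\Big[V_P(u)^{1/2}+\Big(\frac{\kappa+1/u}{R^2}\Big)^{1/4}\Big].$$

*(b) Let $P=\delta_0\otimes P'$, where $P'$ is a law on $\mathbb R^{d-1}$ with finite second moment. Let $0<u\le\min\{U,K/R^2\}$. There is a rival $Q=\delta_R\otimes Q'$, with $\frac12\le dQ'/dP'\le2$, such that*
$$\mathrm{TV}(P^\omega,P)\ge c_{\omega,K}\,V_P(u),$$
*where $c_{\omega,K}>0$.*

In (b), the supports of the two classes are at distance at least $R$.

Say that a law with mean $m$ has *$\Psi$-tails* if $\mathbb E\,\Psi(e\cdot(X-m))\le2$ for every unit vector $e$.

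**Theorem 4 (Result III).** *Fix $\omega>0$ and one of the functions $\Psi$ below, and let $R_d\ge1$. Consider the worst-case distortion of standard CFG over classes with $\Psi$-tails whose means are at least $R_d$ apart. It tends to zero as $d\to\infty$ if and only if $R_d/R_c(d)\to\infty$, where:*

| $\Psi(y)$ | $R_c(d)$ |
|---|---|
| $\exp(\lvert y\rvert^\beta)$, $1\le\beta\le2$ | $d^{1/4}$ |
| $\exp(\lvert y\rvert^\beta)$, $0<\beta<1$ | $d^{(2-\beta)/4}$ |
| $\lvert y\rvert^k$, $k\ge2$ | $\sqrt{d/\log d}$ |

Separation of order $\sqrt d$ thus suffices for all classes of bounded covariance. If only finitely many moments are controlled, it cannot be lowered by a factor $\sqrt{\log d}$. Theorems 3 and 4 are proved in Appendix D.

## 5 Generalized guidance: shape and timing

By Theorem 1, the exponent of power-law CFG affects the worst-case distortion only through constants. A schedule that depends on $d$ and $R$ can do better. For $u\le1/d$, the transverse parts of $G$ and $\nabla M$ are still of order one, so it is safe to do all the guiding there. This is an extreme case of limited-interval guidance (Kynkäänniemi et al., 2024).

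**Proposition 5.** *Let $P,Q$ be sub-Gaussian with means at distance $R\ge1$. Fix $L>0$ and $0<u_*\le\min\{U,1/(d+R^2)\}$. Use the weight $w=L/(R^2u_*)$ for $u\le u_*$, and $w=0$ afterwards. Then*
$$\mathrm{TV}(P^\phi,P)\le\frac{C_L}R,\qquad \mathbb E^wq_{u_*}\le\frac2{\sqrt L}+\frac{C_L}{R^2},$$
*where $C_L$ depends only on $L$. Without guidance, $\mathbb Eq_{u_*}\ge\frac12-Cu_*R^2$.*

For large $L$ and then large $R$, this schedule selects the class as early as desired, with a distortion bound independent of $d$. The proof is in Appendix E.

## 6 Conclusion

The blessing of dimensionality does not need Gaussian classes. For sub-Gaussian classes and fixed power-law guidance, it holds uniformly exactly when the separation is much larger than $d^{1/4}$. At smaller separations, guidance can reweight parts of the target class even though that class has bounded covariance.

**Limitations and future work.** We assume exact scores and continuous time, and we do not treat deterministic samplers. Theorem 1 does not track the dependence on $\omega$, $\alpha$ or $t_0$. It does not cover the rescaled power-law of Pavasovic et al., which violates (G1). For heavier tails we obtain thresholds only for standard CFG, and we do not determine the rates.

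# Appendix

Appendix A collects identities and moment bounds. Appendices B, C and D prove Results I, II and III. Appendix E proves Proposition 5. Constants $c,C>0$ may change from line to line and never depend on $d$ or $R$.

## A The guided process

### A.1 Identities

Let $(\mathcal F_u)$ be the filtration of $\theta$. On $\mathcal F_u$, the law $\mathbb P$ has density $Z_P(\theta_u,u)$ with respect to Wiener measure. Hence $\Lambda$ is the density process, relative to $\mathbb P$, of the unguided law $\mathbb Q$ of the rival. Under $\mathbb P$,
$$dM=\nabla M\cdot dW,\qquad d\Lambda=-\Lambda G\cdot dW,\qquad\Lambda_0=1 .$$
Write $H=wqG$, so that $|H|=ws/c_u$. The guided law has the Girsanov density
$$D_u=\exp\Big(\int_0^uH\cdot dW-\frac12\int_0^u|H|^2\,dr\Big). \tag{4}$$
Under $\mathbb P^w$, with $W$ now its driving Brownian motion, Itô's formula gives
$$dM=\nabla M\cdot dW+wq\,G\cdot\nabla M\,du, \tag{5}$$
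$$d\Lambda=-\Lambda G\cdot dW-wq\Lambda|G|^2\,du, \tag{6}$$
$$d\log p=qG\cdot dW+(w+\tfrac12)q^2|G|^2\,du. \tag{7}$$
For standard CFG, substituting the unguided case of (7) into (4) yields, for $u\le U$,
$$D_u=(2p_u)^\omega\exp\Big(-\frac{\omega(\omega+1)}2\int_0^uq^2|G|^2\,dr\Big)\le2^\omega . \tag{8}$$
So $D$ is a true martingale and $\mathbb E^\omega\langle M\rangle_U\le2^\omega/4$. This justifies (2) for standard CFG whenever the classes have finite second moments. Non-linear guidance is handled next.

### A.2 Moment bounds for sub-Gaussian classes

Let $P$ and $Q$ be sub-Gaussian with means $0$ and $Re$, where $|e|=1$. Put $\xi=G+Re$.

**Lemma 6.** *For all $\theta$, $u$ and $0\le f\le 1$,*
$$|a_P|\le2|\theta|+\sqrt{ud},\qquad|\nabla M|\le4|\theta|+2\sqrt{ud}+1,\qquad|\xi|\le4|\theta|+2\sqrt{ud}+2uR .$$

*Proof.* Assume $\int f\,dP>0$, since otherwise $M=0$. Let
$$Z_f=MZ_P=\int f(x)e^{\theta\cdot x-u|x|^2/2}P(dx).$$
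The function $\log Z_f$ is convex in $\theta$ and at most $|\theta|^2/2$. By Jensen's inequality, $\log Z_P\ge-ud/2$. Moving a distance $r$ in the direction of the gradient gives
$$r|\nabla\log Z_f|\le\tfrac12(|\theta|+r)^2+\tfrac12ud+\log(1/M).$$
Optimizing over $r$,
$$|\nabla\log Z_f|\le|\theta|+\sqrt{|\theta|^2+ud+2\log(1/M)} .$$
Taking $f=1$ gives the first bound. The second follows from $\nabla M=M(\nabla\log Z_f-a_P)$ and $M\sqrt{2\log(1/M)}\le1$. For the third, note that $a_Q-Re$ is the denoiser of the centered rival evaluated at $\theta-uRe$. ∎

Write $\|\cdot\|_j$ for the $L^j(\mathbb P^w)$ norm.

**Lemma 7.** *Under (G1), $\|\theta_u\|_j\le C_j\sqrt{ud}$ for all $j\ge1$ and $u\le U$. Consequently,*
$$\|\xi\|_j\le C_j(\sqrt{ud}+uR),\quad\|\nabla M\|_j\le C_j(1+\sqrt{ud}),\quad\|c_uG\|_j\le C_j(R\sqrt u+u\sqrt d). \tag{9}$$

*Proof.* First switch the weight off when $\int|H|^2$ reaches a finite level, so that (4) is a martingale. The inequality $ws\le\omega(s^\gamma+s^{\gamma'})$ is preserved.

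Let $\mathcal E=\int_0^U(w+\frac12)q^2|G|^2du$ and $N=\int_0^UqG\cdot dW$. By (7) and $p\le1$, we have $\mathcal E+N\le\log2$. Also $\langle N\rangle\le2\mathcal E$. Therefore
$$\mathcal E/4\le\tfrac12\log2-N/2-\langle N\rangle/8,\qquad\text{and so}\qquad\mathbb E^we^{\mathcal E/4}\le\sqrt2 .$$
If $s\le1$, then $|H|\le2\omega/\sqrt u$. If $s>1$, then $|H|\le ws^2/c_u=c_uwq^2|G|^2$. Hence $\int_0^u|H|\le4\omega\sqrt u+c_u\mathcal E$. By (1), Lemma 6 and Grönwall's inequality,
$$|\theta_u|\le e^{2U}\Big(U\sqrt{ud}+4\omega\sqrt u+c_u\mathcal E+\sup_{r\le u}|W_r|\Big).$$
This proves the moment bounds, uniformly in the truncation level.

By (G1) and (9), the relative entropies $\frac12\mathbb E^w\int_0^U(ws)^2c_u^{-2}du$ are bounded uniformly in that level. The truncated densities are therefore uniformly integrable. Moreover, Lemma 6 shows that $\int_0^U|H|^2<\infty$ along every continuous path. Thus (4) is a true martingale, (1) has a unique weak solution by Girsanov's theorem, and the bounds pass to the limit. ∎

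By (9), the stochastic integral in (5) has mean zero. This proves (2) under (G1).

## B Result I: the upper bound

The claimed bound decreases in $R$, so we may take the means to be $0$ and $Re$. We may also assume $d\le R^4$. Write $v=uR^2$. Then (9) gives
$$\|c_uG\|_j\le C_j(\sqrt v+v). \tag{10}$$

**Step 1: the denoisers rarely meet while the class is in doubt.** Define
$$\tau=\inf\{u:|G|\le R/2\},\qquad\varepsilon=e^{-R^2/64},\qquad\mathcal B=\{\tau<U,\ \Lambda_\tau>\varepsilon\}.$$
Let $\sigma=\tau$ on $\mathcal B$ and $\sigma=U$ otherwise. This is a stopping time.

At time $\tau$, either $e\cdot a_P\ge R/4$ or $e\cdot a_Q\le3R/4$. Under $\mathbb P$, the process $e\cdot a_P$ is the conditional expectation of the sub-Gaussian variable $e\cdot X$. By Doob's inequality for its exponential, it reaches $R/4$ with probability at most $e^{-R^2/32}$. Likewise, the second alternative has $\mathbb Q$-probability at most $e^{-R^2/32}$. Since $d\mathbb Q/d\mathbb P=\Lambda_\tau>\varepsilon$ on $\mathcal B$,
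$$\mathbb P(\mathcal B)\le e^{-R^2/32}(1+\varepsilon^{-1})\le2e^{-R^2/64}. \tag{11}$$

**Step 2: guidance decays.** By (6),
$$d\sqrt\Lambda=-\tfrac12\sqrt\Lambda\,G\cdot dW-\big(\tfrac12wq+\tfrac18\big)\sqrt\Lambda\,|G|^2du .$$
So both $\sqrt\Lambda$ and $\sqrt\Lambda\exp(\frac18\int|G|^2)$ are nonnegative $\mathbb P^w$-supermartingales. They give, respectively,
$$\mathbb E^w[\sqrt{\Lambda_u};\,\tau\le u,\ \Lambda_\tau\le\varepsilon]\le\sqrt\varepsilon\le e^{-v/(128U)},\qquad \mathbb E^w[\sqrt{\Lambda_u};\,u<\tau]\le e^{-v/32}.$$
These two events cover $\{u<\sigma\}$, and $q\le\min\{1,\sqrt\Lambda\}$. Hence for each fixed $b>0$, we have $\mathbb E^w[q_u^b;u<\sigma]\le2e^{-c_bv}$ with $c_b>0$. Combine this with $s=q\,c_u|G|$, (G1), (10) and Cauchy–Schwarz. Absorbing polynomial factors into the exponential gives
$$\|ws\,\mathbf 1_{u<\sigma}\|_2\le Cv^{\gamma/2}e^{-cv}. \tag{12}$$

**Step 3: transferring estimates to the guided law.** By (12), the relative entropy of $\mathbb P^w$ with respect to $\mathbb P$ on $\mathcal F_\sigma$ is
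$$\frac12\mathbb E^w\int_0^\sigma\frac{(ws)^2}{c_u^2}\,du\le C\int_0^\infty v^{\gamma-1}e^{-cv}dv\le C .$$
The Donsker–Varadhan inequality then gives $\mathbb E^wF\le C+\log\mathbb Ee^F$ for every nonnegative $\mathcal F_\sigma$-measurable $F$.

Taking $F=(R^2/64)\mathbf 1_{\mathcal B}$ and using (11), we get $\mathbb P^w(\mathcal B)\le C/R^2$.

Next let $Y_u=\mathbb E[\,|e\cdot X|\mid\theta_u]$. Jensen's inequality and sub-Gaussianity give $\mathbb Ee^{Y_u^2/4}\le\mathbb Ee^{(e\cdot X)^2/4}\le\sqrt2$. Taking $F=Y_u^2\mathbf 1_{u<\sigma}/4$ yields $\|Y_u\mathbf 1_{u<\sigma}\|_2\le C$.

**Step 4: integrating the drift.** Since $\nabla M=\mathbb E[(f(X)-M_u)X\mid\theta_u]$, we have $|e\cdot\nabla M|\le Y_u$. Since $G=-Re+\xi$, we have $\big|G/|G|+e\big|\le2|\xi|/R$ whenever $G\neq0$. Therefore
$$|wq\,G\cdot\nabla M|\le\frac{ws}{\sqrt u}\Big(Y_u+\frac{2|\xi|\,|\nabla M|}R\Big).$$
By (9),
$$\big\||\xi|\,|\nabla M|\big\|_2\le C(1+ud+u^2R^2)\le C(1+vd/R^2+v^2).$$
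Stop (5) at $\sigma$ and use $|M_U-M_\sigma|\le\mathbf 1_{\mathcal B}$. With (12) and Cauchy–Schwarz,
$$|\mathbb E^wM_U-M_0|\le\frac C{R^2}+\frac CR\int_0^\infty v^{\gamma/2}e^{-cv}\Big(1+v^2+\frac{vd}{R^3}\Big)\frac{dv}{\sqrt v}\le C\Big(\frac1R+\frac d{R^4}\Big).$$
Taking the supremum over $f$ proves the upper bound in Theorem 1. ∎

## C Result II: three Gaussians

### C.1 Explicit formulas

Both laws in (3) are sub-Gaussian. If $n<d-1$, append independent standard Gaussian coordinates to both. They do not enter $\Lambda$ or $G$.

Let $\mu$ be the posterior probability, under $P$, of the wide component. It equals $M$ for the test function $f(x)=P(\text{wide}\mid x)$. Let $\nu$ be the posterior probability of $\{y<0\}$. With $\lambda_u=1/((1+u)(2+u))$ and $\Phi$ the standard normal distribution function, Gaussian integration gives
$$\nabla\mu=(0,\ \mu(1-\mu)\lambda_u\theta_z),\qquad\nu=\Phi\big(-\theta_y/\sqrt{1+u}\big),$$
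$$\Lambda=2\mu\ell,\qquad\ell=\exp\frac{R\theta_y-uR^2/2}{1+u},\qquad G=-\Big(\frac R{1+u},\ (1-\mu)\lambda_u\theta_z\Big).$$
Thus $G\cdot\nabla\nu\ge0$ and $G\cdot\nabla\mu\le0$ everywhere. Applying (2) to both test functions,
$$2\,\mathrm{TV}(P^\phi,P)\ge\mathbb E^w\int_0^Uwq\Big[\frac{R\,\Phi'(\theta_y/\sqrt{1+u})}{(1+u)^{3/2}}+\mu(1-\mu)^2\lambda_u^2|\theta_z|^2\Big]du. \tag{13}$$
The integrand is nonnegative, so later guidance cannot undo earlier distortion.

Under $\mathbb P$, given the component, $\theta_z$ is a centered isotropic Gaussian with variance $u(1+u)$ or $u(1+u/2)$. For $n\ge1$ and $u\le1$, compare $|\theta_z|^2/(un)$ with $1+3u/4$. By Chebyshev's inequality, this test identifies the component with error at most $128/(u^2n)$. The Bayes error is no larger:
$$\mathbb E\min\{\mu_u,1-\mu_u\}\le128/(u^2n). \tag{14}$$

### C.2 The lower bound in Theorem 1

Take $n=\min\{d-1,\lfloor R^4\rfloor\}$ and $u_0=\eta/R^2$. The constant $\eta$ will be small. In particular, we require $\eta\le\min\{1,U\}$ and that $u\le\eta$ implies $t\ge t_1$.

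Let $\rho$ be the minimum of $u_0$ and the first time at which one of the following fails:
$$|\Lambda-1|<\tfrac12,\qquad|\mu-\tfrac12|<\tfrac14,\qquad|\theta_y|<1,\qquad|\theta_z|<R .$$
Before $\rho$ we have $R/2\le|G|\le2R$, $|\nabla\Lambda|\le3R$ and $|\nabla\mu|\le R$. So the stopped $\mathbb P$-martingales $\Lambda$ and $\mu$ have quadratic variation at most $9\eta$. Also,
$$\mathbb E\sup_{u\le u_0}|\theta_y|^2\le10u_0\le10\eta,\qquad\mathbb E\sup_{u\le u_0}|\theta_z|^2\le10u_0n\le10\eta R^2 .$$
The inequalities of Doob and Markov give $\mathbb P(\rho<u_0)\le C\eta$.

Before $\rho$ we also have $s\le3R\sqrt u$. By (G1), $\int_0^\rho|H|^2\le C\eta^\gamma$. By Pinsker's inequality, $\mathbb P^w$ and $\mathbb P$ differ by at most $C\eta^{\gamma/2}$ in total variation on $\mathcal F_\rho$.

For $u\in[u_0/2,u_0)$, define
$$A_u=\{u<\rho,\ |\theta_z(u)|^2\ge un/4\}\in\mathcal F_\rho .$$
By the Paley–Zygmund inequality, a $\chi_n^2$ variable is at least $n/4$ with probability at least $3/16$. This is trivially true for $n=0$ as well. We can therefore fix $\eta$ so that $\mathbb P^w(A_u)\ge1/8$.

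On $A_u$ we have $q\ge1/3$ and $s\in[\sqrt\eta/9,\,3\sqrt\eta]$, so $w\ge c$ by (G2). The integrand in (13) is then at least $c(R+un)$. Integrating over $[u_0/2,u_0)$,
$$\mathrm{TV}(P^\phi,P)\ge c\Big(\frac1R+\frac n{R^4}\Big).$$
Since $n+1\ge\min\{d,R^4\}$ and $R^{-4}\le R^{-1}$, this completes the proof of Theorem 1. ∎

### C.3 Proof of Proposition 2

Choose $u_1$ with $u_1\sqrt d\to\infty$ and $u_1R^2\to0$. Since $G\cdot\nabla\mu=-|\nabla\mu|^2/\mu$, equation (5) reads
$$d\mu=\nabla\mu\cdot dW-\frac{2\omega\ell}{1+2\mu\ell}\,d\langle\mu\rangle .$$
Let $F(\mu)=(1+2\mu)^{2\omega+1}$, so that $\frac12F''=2\omega F'/(1+2\mu)$. The drift of $F(\mu)$ is
$$\frac{2\omega F'(\mu)(1-\ell)}{(1+2\mu)(1+2\mu\ell)}\,d\langle\mu\rangle,$$
which is at most $C|\ell-1|\,d\langle\mu\rangle$ in absolute value.

Under $\mathbb P$, the martingales $\ell$ and $\mu$ are independent. They satisfy $\mathbb E(\ell_{u_1}-1)^2\le e^{u_1R^2}-1\to0$ and $\mathbb E\langle\mu\rangle_{u_1}\le1/4$. By Doob's inequality and (8),
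$$\mathbb E^\omega F(\mu_{u_1})\to F(1/2).$$

By (14) and (8), $\mathbb E^\omega\min\{\mu_{u_1},1-\mu_{u_1}\}\to0$. Hence
$$\mathbb E^\omega F(\mu_{u_1})=F(0)+(F(1)-F(0))\,\mathbb E^\omega\mu_{u_1}+o(1).$$
Moreover, $\mathbb E(\mu_U-\mu_{u_1})^2\le\mathbb E\mu_{u_1}(1-\mu_{u_1})\to0$. Using (8) again,
$$\int f\,dP^\omega=\mathbb E^\omega\mu_U\to\frac{F(1/2)-F(0)}{F(1)-F(0)}=\frac{2^{2\omega+1}-1}{3^{2\omega+1}-1}.$$
Finally, $\int|f-\mathbf 1_A|\,dP\to0$ by the law of large numbers, and $P^\omega\le2^\omega P$. ∎

## D Result III: general tails

### D.1 Proof of Theorem 3

**(a)** By (2) and (8),
$$|\mathbb E^\omega M_U-M_0|\le\omega2^\omega\,\mathbb E\int_0^Uq|G|\,|\nabla M|\,dr .$$
We split the integral at $u$ and apply Cauchy–Schwarz to each part. Itô's isometry gives
$$\mathbb E\int_0^u|\nabla M|^2\le V_P(u),\qquad\mathbb E\int_u^U|\nabla M|^2\le\tfrac14 .$$
The unguided case of (7), after localization, gives
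$$\mathbb E\int_0^uq^2|G|^2\le2\log2,\qquad\mathbb E\int_u^Uq^2|G|^2\le2\,\mathbb E\log(1+\Lambda_u)\le2\,\mathbb E\sqrt{\Lambda_u}.$$
Classify $\theta_u/u$ by the nearer class mean. By Chebyshev's inequality, each of the two error probabilities is at most $\delta=4(\kappa+1/u)/R^2$. Cauchy–Schwarz on the two half-spaces gives $\mathbb E\sqrt{\Lambda_u}\le2\sqrt\delta$. This proves (a).

**(b)** Choose a test function on $\mathbb R^{d-1}$ that attains at least half of $V_P(u)=V_{P'}(u)$. Replace it by its average with the constant $1$. The resulting $f$ takes values in $[\frac12,1]$ and has $\mathbb E\langle M\rangle_u\ge V_P(u)/8$.

Set $Q'=fP'/M_0$, and write $y$ for the first coordinate. At time $r$,
$$\Lambda=e^{R\theta_y-rR^2/2}M/M_0,\qquad G=-(R,\ \nabla M/M).$$
The drift in (5) is $-\omega q|\nabla M|^2/M\le-\omega q|\nabla M|^2$. Hence
$$\mathrm{TV}(P^\omega,P)\ge\omega\,\mathbb E\int_0^uD_rq_r\,d\langle M\rangle_r .$$

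Under $\mathbb P$, the coordinate $\theta_y$ is a Brownian motion independent of $M$. The event $\{\sup_{r\le u}|R\theta_y(r)|\le2\sqrt K\}$ has probability at least $3/4$. On it, $p$ and $q$ are bounded below in terms of $K$, and $\int_0^r|G|^2\le K+4\langle M\rangle_r$ for $r\le u$. By (8), on this event
$$D_rq_r\ge c\,e^{-b\langle M\rangle_r},\qquad b=2\omega(\omega+1).$$
Using $1-e^{-bx}\ge(1-e^{-b})(x-x^2)$ for $x\ge0$, we obtain
$$\mathrm{TV}(P^\omega,P)\ge c\,\mathbb E\big(1-e^{-b\langle M\rangle_u}\big)\ge c\,\mathbb E\big(\langle M\rangle_u-\langle M\rangle_u^2\big).$$
A variable in $[\frac12,1]$ has conditional variance at most $1/16$, so
$$\mathbb E\langle M\rangle_u^2=2\,\mathbb E\int_0^u\mathbb E\big[\langle M\rangle_u-\langle M\rangle_r\mid\mathcal F_r\big]\,d\langle M\rangle_r\le\tfrac18\mathbb E\langle M\rangle_u .$$
This proves (b). ∎

### D.2 Theorem 4: above the threshold

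Laws with $\Psi$-tails have covariance at most $\kappa I$, with $\kappa$ depending only on $\Psi$. We show that $V_P(u)\to0$, uniformly over such laws, whenever $uR_c^2\to0$. Theorem 3(a) with $u=1/(R_dR_c)$ then gives the claim.

Center $P$. Let $T=\{|x|\le L\sqrt d\}$, so that $P(T^c)\le\kappa/L^2$. Put $g=f-M_0$ and $g_T=g\mathbf 1_T$. Let $X,X'$ be independent with law $P$, and let $\mathbb E_0$ denote expectation over $\theta\sim\mathcal N(0,uI)$. Then
$$\operatorname{Var}M_u\le\mathbb E|M_u-M_0|=\mathbb E_0\Big|\int g\,e^{\theta\cdot x-u|x|^2/2}dP\Big|\le P(T^c)+\big(\mathbb E\,g_T(X)g_T(X')e^{uX\cdot X'}\big)^{1/2}.$$
We have $|\mathbb Eg_T|\le P(T^c)$ and $|\mathbb Eg_T(X)X|^2\le\kappa$. Since $|e^y-1-y|\le y^2e^{|y|}$,
$$V_P(u)\le\frac{2\kappa}{L^2}+\sqrt{\kappa u}+\sqrt J,\qquad J=\mathbb E\big[(uX\cdot X')^2e^{u|X\cdot X'|};\ X,X'\in T\big].$$

*Exponential tails.* Put $\beta'=\min\{\beta,1\}$, so that $R_c^2=d^{1-\beta'/2}$. Fix $L$ and let $Y=X\cdot X'/(L\sqrt d)$. Given $X'\in T$, we have $\mathbb Ee^{|Y|^{\beta'}}\le C$. On $T\times T$ we have $|Y|\le L\sqrt d$. So for large $d$,
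$$u|X\cdot X'|\le u(L\sqrt d)^{2-\beta'}|Y|^{\beta'}\le\tfrac12|Y|^{\beta'} .$$
Hence $J\le CL^2u^2d\to0$. Now let $L\to\infty$.

*Polynomial tails.* Take $L^2=\log d/(2ud)$, which tends to infinity. On $T\times T$ we have $e^{u|X\cdot X'|}\le\sqrt d$. Since $\mathbb E(X\cdot X')^2\le\kappa^2d$, we get $J\le\kappa^2u^2d^{3/2}\to0$. ∎

### D.3 Theorem 4: at and below the threshold

Let $n=d-1$ be large. We construct a law $P'$ on $\mathbb R^n$ such that
$$\sup_{|e|=1}\mathbb E_{P'}\Psi(c\,e\cdot X)\le C,\qquad V_{P'}(C/R_c^2)\ge0.16 . \tag{15}$$
For the second condition, it suffices to find a balanced binary label that can be guessed from $\theta_u$ with error at most $0.1$, for some $u\le C/R_c^2$. Its posterior probability then satisfies $\mathbb E|M_u-\frac12|\ge0.4$, and $V_{P'}$ is nondecreasing.

*The case $1\le\beta\le2$.* Take the concentric mixture in (3), and apply (14) at $u=C/\sqrt n$.

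*The remaining cases.* Draw $N=2\lceil n^2\Psi(\sqrt n)^2\rceil$ independent uniform points $x_i\in\{\pm1\}^n$. Then $\log N\le Cn/R_c^2=o(n)$.

For a fixed unit vector $e$, the variables $\Psi(e\cdot x_i)$ lie in $[0,\Psi(\sqrt n)]$ and have mean at most $C$. By Hoeffding's inequality, their average exceeds $C+1$ with probability at most $e^{-2n^2}$. Take a union bound over an $n^{-1/2}$-net of the sphere, of size at most $(3\sqrt n)^n$. Passing to the nearest net point changes $e\cdot x_i$ by at most $1$, and $\Psi(|y|+1)\le C(1+\Psi(y))$. So, with probability tending to one, the uniform law $P'$ on these points satisfies the first condition in (15).

With probability at least $1-N^2e^{-n/8}\to1$, all distinct indices satisfy $|x_i-x_j|^2\ge n$. Fix a realization with both properties. The point nearest to $\theta_u/u$ differs from $X$ with probability at most $Ne^{-un/8}$. This equals $0.1$ at $u=8\log(10N)/n\le C/R_c^2$. Giving half of the points one label and the rest the other proves (15).

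*Conclusion.* Any law with density at most $2$ with respect to $P'$ has a mean of bounded norm. After centering, it satisfies the first condition in (15) with other constants. Multiplying the data by a small constant therefore gives all these laws $\Psi$-tails, by homogeneity for $|y|^k$ and by convexity of the exponential otherwise. This rescaling changes the time in (15) by a constant factor.

Suppose that $R_d\le KR_c$ along a subsequence. Apply Theorem 3(b) with $R=KR_c$ and $u=C/R_c^2$, which is below $U$ for large $d$. The two classes have $\Psi$-tails, their means are at least $R_d$ apart, and the distortion is bounded away from zero. ∎

## E Early guidance: proof of Proposition 5

The weight is constant on $[0,u_*]$, so the guided law is well defined by (8). Center the target and let $\Theta=\sup_{u\le u_*}|\theta_u|$. On this interval, Lemma 6 gives
$$|a_P|\le2|\theta|+1,\qquad|\xi|\le4|\theta|+4,\qquad|\nabla M|\le4|\theta|+3 .$$
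Since $\int w\,du=L/R^2\le L$, Grönwall's inequality applied to (1) yields
$$\Theta\le e^{2+4L}\Big(1+5L+\sup_{u\le u_*}|W_u|\Big).$$
As $u_*d\le1$, it follows that $\mathbb E^w\Theta^2\le C_L$. By (2),
$$\mathrm{TV}(P^\phi,P)\le\frac L{R^2}\,\mathbb E^w\big[(R+4\Theta+4)(4\Theta+3)\big]\le\frac{C_L}R .$$

The event $A=\{4\Theta+4\le R/2\}$ has $\mathbb P^w(A^c)\le C_L/R^2$, and on it $|G|\ge R/2$ up to time $u_*$. By (7), $\mathbb E^w\int wq^2|G|^2du\le\log2$. Therefore
$$\frac1{u_*}\int_0^{u_*}\mathbb E^w[q_u^2;A]\,du\le\frac4L .$$
The process $q$ is an increasing concave function of the supermartingale $\Lambda$, so it is a supermartingale. Hence
$$\mathbb E^wq_{u_*}\le\frac1{u_*}\int_0^{u_*}\mathbb E^wq_u\,du\le\frac2{\sqrt L}+\frac{C_L}{R^2}.$$

Without guidance, the drift of $q$ is $-pq^2|G|^2$. The bounds above with $L=0$ give $\mathbb E|G|^2\le CR^2$, so $\mathbb Eq_{u_*}\ge\frac12-Cu_*R^2$. ∎
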